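# An Elementary Proof of the Linear Minimax Theorem for a Quartic Loss Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal $\theta$ from a symmetric convex set $\Theta\subset L_2[0,1]$ is observed in Gaussian white noise, and a linear function $L(\theta)$ is estimated linearly under *quartic* loss. Helmes and Srinivasan proved a minimax theorem for this problem and computed the minimax risk. We give a short proof which needs only calculus and the completeness of $L_2$. It makes no assumption of closedness or boundedness on $\Theta$, nor of continuity on $L$. It also constructs the linear minimax estimator when there is no least favorable parameter.

## 1 Introduction

Suppose that we observe

$$dY(t)=\theta(t)\,dt+dW(t),\qquad 0\le t\le 1, \tag{1.1}$$

with $W$ a standard Wiener process and $\theta$ an unknown element of a symmetric convex set $\Theta\subset L_2[0,1]$. The value $L(\theta)$ of a given linear function is estimated by $\langle m,Y\rangle=\int_0^1 m(t)\,dY(t)$, with risk

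$$R(\theta,m)=E\big[(L(\theta)-\langle m,Y\rangle)^4\big].$$

Helmes and Srinivasan [6] showed that $\inf_m\sup_\theta R=\sup_\theta\inf_m R$ and gave a formula for the common value. They did so in finite dimensions [6, Theorems 3.1, 3.2] and, under three sets of topological hypotheses, in $L_2[0,1]$ [6, Theorems 4.1–4.3]. Their proof is the only one of the quartic theorem that we know. It uses the sum rule for subdifferentials, the theorem of Ioffe and Levin [8] on the subdifferential of a supremum, weak compactness, and the mixed-strategy minimax theorem of Alpern and Gal [1].

The theorem for *quadratic* loss is due to Ibragimov and Khasminskii [7]. Donoho [2], see also [3], treats several loss functions and sets which need not be symmetric. He locates a hardest one-dimensional subproblem by convex analysis of the modulus of continuity of $L$. Related results on the near-optimality of linear or affine estimators are derived from the Sion–Kakutani theorem in [9] and from Smolyak's theorem in [5].

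The proof given here uses no subdifferentials, separation theorem, weak topology, modulus of continuity or general minimax theorem. It has two steps.

The first step perturbs a least favorable parameter along a segment. This device is classical for payoffs which are concave in the maximizing variable; see Shiffman's proof of the minimax theorem in [10], and also [4, Chapter VI] and [13]. Our risk is convex in $\theta$. The device still works because comparing two risks of the *same* estimator amounts to comparing two biases, and the bias is linear in $\theta$.

The second step shows that the estimators which are best at nearly least favorable parameters form a Cauchy sequence. It is modeled on the usual proof of the projection theorem; cf. [12] for a similar argument in information theory. It needs the first step only for two parameters at a time. Reductions to two points are familiar from proofs such as [11], where they are followed by an induction and a compactness argument. Here completeness replaces both.

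Section 2 treats a single parameter value. The formulas there and the stationarity calculation come from [6], and we prove them again. Sections 3 and 4 contain the two steps, and the main result is Theorem 4.1. Section 5 gives two examples.

## 2 Preliminaries and Notation

Let $H$ be $L_2[0,1]$, with $Y$ as in (1.1), or $\mathbb R^p$, with $Y\sim\mathcal N(\theta,I)$. In both cases $\langle m,Y\rangle$ is linear in $m\in H$ and is Gaussian with mean $\langle m,\theta\rangle$ and variance $\|m\|^2$.

*We assume only that $\Theta\subset H$ is nonempty, convex and symmetric, and that $L$ is linear on $\Theta$*, in the sense that

$$L(s\theta+t\eta)=sL(\theta)+tL(\eta)\qquad\text{for }\theta,\eta\in\Theta,\ |s|+|t|\le1 .$$

Put $b(\theta,m)=L(\theta)-\langle m,\theta\rangle$. The formula for the fourth moment of a Gaussian variable gives

$$R(\theta,m)=b(\theta,m)^4+6\,b(\theta,m)^2\|m\|^2+3\|m\|^4 . \tag{2.1}$$

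Thus $R$ is continuous in $m$, and

$$R(\theta,m)\le R(\eta,m)\iff |b(\theta,m)|\le|b(\eta,m)| . \tag{2.2}$$

**Lemma 2.1** *The equation*

$$\|\theta\|^2z^2(1-z)=z-\tfrac13 \tag{2.3}$$

*has exactly one real root $z_\theta$. This root lies in $[\frac13,1)$ and depends continuously on $\|\theta\|$.*

**Proof:** The signs of the two sides exclude $z<\frac13$ and $z\ge1$. On $[\frac13,1)$ the equation reads $q(z)=\|\theta\|^2$, where

$$q(z)=\frac{z-\frac13}{z^2(1-z)},\qquad q'(z)=\frac{2\,(z^2-z+\frac13)}{z^3(1-z)^2}>0 .$$

So $q$ is an increasing bijection of $[\frac13,1)$ onto $[0,\infty)$, and its inverse is continuous. $\diamond$

For $\theta\in\Theta$ define

$$c_\theta=\frac{L(\theta)}{1+z_\theta\|\theta\|^2},\qquad m_\theta=c_\theta z_\theta\,\theta,\qquad r(\theta)=3L(\theta)^4\,\frac{z_\theta\,(1+z_\theta^2\|\theta\|^2)}{(1+z_\theta\|\theta\|^2)^3}, \tag{2.4}$$

and let

$$\Delta=\sup_{\theta\in\Theta}r(\theta)\in[0,\infty].$$

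Note that $b(\theta,m_\theta)=c_\theta$, and that $m_\theta$ and $r(\theta)$ are unchanged when $\theta$ is replaced by $-\theta$. The next lemma says that $m_\theta$ is the best weight function at $\theta$, and that every nearly best one is close to it.

**Lemma 2.2** *For all $\theta\in\Theta$ and $m\in H$ we have $R(\theta,m_\theta)=r(\theta)$ and*

$$R(\theta,m)\ \ge\ r(\theta)+\|m-m_\theta\|^4 . \tag{2.5}$$

**Proof:** Write $\alpha=\|\theta\|^2$, $z=z_\theta$ and $c=c_\theta$. Equation (2.3) says that $1+3\alpha z^2=3z(1+\alpha z^2)$. At $m=m_\theta$ we have $b=c$ and $\|m\|^2=c^2\alpha z^2$. Hence (2.1) gives

$$R(\theta,m_\theta)=c^4\big[(1+3\alpha z^2)+\alpha z\cdot 3z(1+\alpha z^2)\big]=3c^4z(1+\alpha z^2)(1+\alpha z)=r(\theta).$$

At the same point the gradient of $R(\theta,\cdot)$ is

$$12(b^2+\|m\|^2)\,m-4(b^3+3b\|m\|^2)\,\theta=4c^3\big[3z(1+\alpha z^2)-(1+3\alpha z^2)\big]\theta=0 .$$

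Now let $m$ be arbitrary, and put $U=L(\theta)-\langle m_\theta,Y\rangle$ and $V=\langle m_\theta-m,Y\rangle$. The polynomial

$$E[(U+tV)^4]=R\big(\theta,m_\theta+t(m-m_\theta)\big)$$

is stationary at $t=0$, so $E[U^3V]=0$. Taking expectations in the identity

$$(U+V)^4=U^4+4U^3V+\tfrac23V^2(3U+V)^2+\tfrac13V^4$$

yields $R(\theta,m)\ge r(\theta)+\frac13E[V^4]$. Finally, $V$ is Gaussian with variance $\|m-m_\theta\|^2$, so $E[V^4]\ge3\|m-m_\theta\|^4$. $\diamond$

## 3 Saddle Points and the Finite Dimensional Case

We first suppose that a least favorable parameter exists, that is, that $r$ attains its supremum. This holds, for instance, when $\Theta$ is compact and finite dimensional.

**Theorem 3.1** *If $r$ attains its maximum over $\Theta$ at $\theta^*$, then $R(\theta,m_{\theta^*})\le r(\theta^*)$ for all $\theta\in\Theta$.*

**Proof:** Put $m^*=m_{\theta^*}$. If $L(\theta^*)=0$, then $m^*=0$ and $r$ vanishes on $\Theta$. Hence so does $L$, and the claim is trivial. Otherwise we may assume, by symmetry, that $L(\theta^*)>0$. Then $b(\theta^*,m^*)=c_{\theta^*}>0$.

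Fix $\theta\in\Theta$. For $0<t\le1$ let $\theta_t=(1-t)\theta^*+t\theta$ and $m_t=m_{\theta_t}$. Since $L(\theta_t)$ is affine in $t$, Lemma 2.1 shows that $m_t\to m^*$ as $t\to0$. In particular, $b(\theta^*,m_t)>0$ for small $t$. By Lemma 2.2 and the choice of $\theta^*$,

$$R(\theta_t,m_t)=r(\theta_t)\le r(\theta^*)\le R(\theta^*,m_t).$$

For small $t$, (2.2) therefore gives

$$(1-t)\,b(\theta^*,m_t)+t\,b(\theta,m_t)=b(\theta_t,m_t)\le b(\theta^*,m_t),$$

that is, $b(\theta,m_t)\le b(\theta^*,m_t)$. Letting $t\to0$ we obtain $b(\theta,m^*)\le b(\theta^*,m^*)$.

The same holds for $-\theta$, so $|b(\theta,m^*)|\le b(\theta^*,m^*)$. By (2.2), $R(\theta,m^*)\le R(\theta^*,m^*)=r(\theta^*)$. $\diamond$

For general $\Theta$ we need only the following two-dimensional consequence.

**Corollary 3.2** *For any $\theta,\eta\in\Theta$ there is a $u\in H$ with $R(\theta,u)\le\Delta$ and $R(\eta,u)\le\Delta$.*

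**Proof:** The set $P=\{s\theta+t\eta:\ |s|+|t|\le1\}$ is a symmetric convex subset of $\Theta$ containing $\theta$ and $\eta$. Since $r(s\theta+t\eta)$ is continuous in $(s,t)$, the function $r$ has a maximum on $P$, and this maximum is at most $\Delta$. Apply Theorem 3.1 to $P$. $\diamond$

## 4 The Infinite Dimensional Minimax Theorem

**Theorem 4.1** *Let $\Theta\subset H$ be nonempty, convex and symmetric, and let $L$ be linear on $\Theta$. Then*

$$\inf_{m\in H}\sup_{\theta\in\Theta}R(\theta,m)=\sup_{\theta\in\Theta}\inf_{m\in H}R(\theta,m)=\sup_{\theta\in\Theta}r(\theta)=\Delta . \tag{4.1}$$

*If $\Delta<\infty$, there is exactly one linear minimax estimator $\langle m^*,Y\rangle$, and*

$$\|m^*-m_\theta\|^4\le\Delta-r(\theta)\qquad\text{for all }\theta\in\Theta. \tag{4.2}$$

*In particular, if $r$ attains its supremum at $\theta^*$, then $m^*=m_{\theta^*}$.*

**Proof:** Lemma 2.2 gives $\inf_mR(\theta,m)=r(\theta)$, and $\inf\sup\ge\sup\inf$ always holds. To prove (4.1) we may therefore assume $\Delta<\infty$, and it is enough to find $m^*$ with $R(\theta,m^*)\le\Delta$ for all $\theta\in\Theta$.

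Choose $\theta_n\in\Theta$ such that $\varepsilon_n:=(\Delta-r(\theta_n))^{1/4}\to0$, and write $m_n=m_{\theta_n}$. By (2.5),

$$R(\theta_n,u)\le\Delta\quad\Longrightarrow\quad\|u-m_n\|\le\varepsilon_n . \tag{4.3}$$

Corollary 3.2, applied to $\theta_n$ and $\theta_k$, thus provides a point within $\varepsilon_n$ of $m_n$ and within $\varepsilon_k$ of $m_k$. Hence $\|m_n-m_k\|\le\varepsilon_n+\varepsilon_k$, and $m_n$ converges to some $m^*\in H$.

Now fix $\theta\in\Theta$. Corollary 3.2, applied to $\theta_n$ and $\theta$, provides $u_n$ with $R(\theta_n,u_n)\le\Delta$ and $R(\theta,u_n)\le\Delta$. By (4.3), $u_n\to m^*$. Therefore

$$R(\theta,m^*)=\lim_{n\to\infty}R(\theta,u_n)\le\Delta .$$

This proves (4.1) and shows that $m^*$ is minimax. Inequality (4.2) now follows from (2.5). By (4.3), every minimax weight function is the limit of $(m_n)$, so it equals $m^*$. $\diamond$

**Remark.** For $\theta\ne0$, equation (2.3) is the cubic [6, (3.8)]. Reading $L(\theta/\|\theta\|)$ as $L(\theta)/\|\theta\|$, we can write (2.4) as

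$$r(\theta)=3\left(L\Big(\frac{\theta}{\|\theta\|}\Big)\right)^4\left(\frac{z_\theta\|\theta\|^2}{1+z_\theta\|\theta\|^2}\right)^3\frac{1+z_\theta^2\|\theta\|^2}{z_\theta^2\|\theta\|^2},$$

$$m_\theta=L\Big(\frac{\theta}{\|\theta\|}\Big)\,\frac{z_\theta\|\theta\|^2}{1+z_\theta\|\theta\|^2}\,\frac{\theta}{\|\theta\|}.$$

These are the expressions in [6, (4.9) and (4.3)]. So Theorem 4.1 contains Theorems 3.1, 3.2, 4.1, 4.2 and 4.3 of [6], without their topological hypotheses.

## 5 Examples

The first example shows that the limit taken in Section 4 is needed even under the hypotheses of [6, Theorem 4.3].

**Example 1.** Let $\Theta$ be the set of polynomials of norm at most $1$ in $L_2[0,1]$. It is bounded and its finite dimensional sections are closed. Let $L(\theta)=\langle\ell,\theta\rangle$, where $\|\ell\|=1$ and $\ell$ is not a polynomial. The formulas (2.4) then define continuous functions on all of $L_2[0,1]$. At $\theta=\ell$, equation (2.3) becomes $2z^3=(1-z)^3$, so that

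$$m_\ell=\frac{\ell}{2+\sqrt[3]{2}},\qquad r(\ell)\approx0.5289,$$

as for the unit ball in [6, Example 1].

For $\theta\in\Theta$ we have $|b(\theta,m_\ell)|=c_\ell\,|\langle\ell,\theta\rangle|<c_\ell$, and hence $r(\theta)\le R(\theta,m_\ell)<r(\ell)$. On the other hand, $\ell$ is a limit of elements of $\Theta$. Thus $\Delta=r(\ell)$, and this supremum is not attained. By (4.2), $m^*=m_\ell$, which is not a multiple of any element of $\Theta$.

The second example shows that neither convexity nor symmetry can be omitted.

**Example 2.** In $\mathbb R^2$ let $L$ be the first coordinate. Take for $\Theta$ either the convex set $\{(t,1):|t|\le1\}$ or the symmetric set of the four points $(\pm1,\pm1)$. In both cases $r$ is maximal at two points $\theta=(t,1)$ and $\eta=(-t,1)$ with $t\neq0$, and $m_\theta\ne m_\eta$. The proof of Lemma 2.2 uses no property of $\Theta$, so for every $m$,

$$\max\{R(\theta,m),R(\eta,m)\}\ge\Delta+\tfrac1{16}\|m_\theta-m_\eta\|^4 .$$

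Hence the first equality in (4.1) fails.

## 6 Summary

The linear minimax theorem for quartic loss holds for every symmetric convex parameter set and every linear function on it. A comparison of biases shows that a least favorable parameter yields a saddle point (Theorem 3.1). Consequently, for any two parameters a single estimator has risk at most $\Delta$ at both (Corollary 3.2). Inequality (2.5) and completeness then produce one estimator with this property on the whole set (Theorem 4.1). When $\Delta$ is finite, its weight function is the norm limit of $m_{\theta_n}$ along any sequence with $r(\theta_n)\to\Delta$.

## References

[1] Alpern, S. and Gal, S. (1988). A mixed-strategy minimax theorem without compactness. *SIAM J. Control and Optimization,* vol. 26, 1357–1361.

[2] Donoho, D.L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.,* vol. 22, 238–270.

[3] Donoho, D.L. and Liu, R.C. (1989). Hardest one-dimensional subproblems. Technical Report No. 178, Department of Statistics, University of California, Berkeley.

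[4] Ekeland, I. and Temam, R. (1976). *Convex Analysis and Variational Problems.* North-Holland.

[5] Foucart, S. and Paouris, G. (2023). Near-optimal estimation of linear functionals with log-concave observation errors. arXiv:2301.07228.

[6] Helmes, K. and Srinivasan, C. A linear mini-max estimator for the case of a quartic loss function. Manuscript, Humboldt University of Berlin and University of Kentucky.

[7] Ibragimov, I.A. and Khasminskii, R.Z. (1984). On nonparametric estimation of the value of a linear functional in Gaussian white noise. *Theory Probab. Appl.,* vol. 29, 18–32.

[8] Ioffe, A.D. and Levin, V.L. (1974). Subdifferentials of convex functions. *Trans. Moscow Math. Soc.,* vol. 26.

[9] Juditsky, A.B. and Nemirovski, A.S. (2009). Nonparametric estimation by convex programming. *Ann. Statist.,* vol. 37, 2278–2300.

[10] Karlin, S. (1959). *Mathematical Methods and Theory in Games, Programming, and Economics,* vol. I. Addison-Wesley.

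[11] Komiya, H. (1988). Elementary proof for Sion's minimax theorem. *Kodai Math. J.,* vol. 11, 5–7.

[12] Topsøe, F. (1979). Information-theoretical optimization techniques. *Kybernetika,* vol. 15, 8–27.

[13] Verdú, S. and Poor, H.V. (1984). On minimax robustness: a general approach and applications. *IEEE Trans. Inform. Theory,* vol. 30, 328–340.
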